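\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}

\title{The sample size cost of variance reduction in subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal subsampling chooses inclusion probabilities to minimise a function of an asymptotic covariance matrix. We study instead how many measurements a prescribed finite-sample covariance matrix costs, for an arbitrary non-linear estimator. We allow every strategy that does at least as well as a given Poisson design of size $n$, on every dataset and for every convex loss. Suppose that, on one anticipated dataset, the covariance of a $q$-dimensional estimator is to be reduced from at most $\Gamma$ to at most $\Gamma_*$, and put $\Lambda=\log(\det\Gamma/\det\Gamma_*)$. In the worst case over estimators, the expected number of measurements required is the solution $s\ge n$ of
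\[
s\log(s/n)-s+n=\Lambda,
\]
up to an error of order $q\sqrt{\log(n+q+\Lambda)}$ in $\sqrt s$. The upper bound uses a single-stage design. The lower bound covers all sequential designs and needs $\Lambda\ge Cq\log(n+q+\Lambda)$. The cost of every convex optimality criterion is thereby reduced to maximising a determinant. We also show that an expected $n+O(\sqrt{nq\log n})$ units reduce the covariance of any $q\le n/\log n$ known statistics by a factor $n^{-2}$. Every estimator then attains the covariance of its oracle regression adjustment on these statistics, up to $2/n$ times its original covariance. The results concern existence, and no efficient algorithm is claimed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\D=\{1,\dots,N\}$ index a dataset whose responses $y_1,\dots,y_N$ are expensive to measure, and let $\theta_0\in\R^p$ be a characteristic of the full data. A subsample $S\subset\D$ of expected size $n$ is drawn from a design $P$, its responses are measured, and an estimate $\hat\theta(S)$ is computed. The standard example is the weighted empirical risk minimiser
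\begin{equation}\label{eq:erm}
\hat\theta(S)=\argmin_\theta\sum_{i\in S}\frac{\ell_i(\theta)}{\mu_i},
\end{equation}
where $\ell_i$ is the loss and $\mu_i$ the inclusion probability of unit $i$. In this paper $\hat\theta(S)$ may be any $\R^p$-valued function of $S$ and the responses in $S$. This covers
\begin{enumerate}[label=\roman*)]
\item estimators of population totals, and smooth M-estimators of the form \eqref{eq:erm};
\item quantiles, thresholded estimators and estimators computed after model selection;
\item the output of a training algorithm about which nothing is known.
\end{enumerate}
Where a minimiser fails to exist or to be unique, any finite convention may be used.

The optimal choice of the probabilities $\mu_i$ has been studied for many models, notably by \citet{Wang2018}. \citet{Imberg2023} unified this work. They minimise a general criterion $\Phi$ of the asymptotic covariance matrix of \eqref{eq:erm} over Poisson and multinomial designs, identify criteria that are invariant to the parameterisation, and replace unknown responses by an auxiliary model. Their theory is of first order, and it varies only the sampling probabilities. Behind it lies a broader question: how small can the covariance matrix be made with a given number of measurements, by any design?

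This question needs a safeguard. A design is tuned to anticipated responses, and zero variance could be had by reporting the anticipated answer. We therefore ask that a strategy be \emph{safe}: whatever the true responses are, its expected loss must not exceed that of $\hat\theta$ under $P$, for any convex loss.

Two safe strategies are classical. Averaging $k$ independent subsamples divides the covariance by $k$ and costs up to $kn$ units. For a design of fixed size $n$, Carath\'eodory's theorem removes the variance of $q$ known statistics by combining $q+1$ subsamples, at a cost of up to $(q+1)n$ units; compare the random quadrature of \citet{Ermakov1960}.

Cheaper methods are known for linear statistics. They include the cube method \citep{Deville2004}, the Gram--Schmidt walk design \citep{Harshaw2024}, and the rounding scheme of \citet{Bansal2019}, which retains Bernstein's inequality up to a factor in the exponent. \citet{Ercan2026} compares balanced signings with Gaussian vectors in convex order. For population means, regression estimation \citep{Cassel1976} and cross-fitting \citep{An2026} match an oracle asymptotically. For M-estimators, \citet{Wang2026} stratify on the influence function. These methods act on a linear statistic or on a linear approximation. For general non-linear statistics we know of no earlier guarantee better than the two classical ones.

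We prove three theorems.
\begin{enumerate}[label=\roman*)]
\item The covariance of any $q$ statistics known at the design stage can be reduced from $\Gamma$ to $\Gamma_*$ with about $s$ units in expectation, where
\begin{equation}\label{eq:law}
s\log(s/n)-s+n=\log\frac{\det\Gamma}{\det\Gamma_*}.
\end{equation}
The error in $\sqrt s$ is $q$ times a logarithmic factor. This holds for Poisson, multinomial and conditional Poisson designs, uniformly in $N$ (Theorem~\ref{thm:det}).
\item For a uniform reduction $\Gamma_*=\eta\Gamma$, a different construction increases the square root of the sample size by $O\bigl(\sqrt{q\log((n+q)/\eta)}\bigr)$. This permits almost as many statistics as observations (Theorem~\ref{thm:high}).
\item For Poisson designs, no safe strategy improves on \eqref{eq:law} in the worst case, beyond the error term, even if it is sequential. This requires the right-hand side of \eqref{eq:law} to exceed $q$ times a logarithm (Theorem~\ref{thm:lower}).
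\end{enumerate}
Thus the determinant is more than one criterion among many. It sets the worst-case price of a covariance matrix, whichever criterion led us to want that matrix.

Section~\ref{sec:prelim} introduces the designs. The theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:design} draws their consequences for optimal design. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Subsets of $\D$ are denoted by $\omega$. For a measure $\sigma$ and a function $F$ on these subsets we write $\sigma(F)=\sum_\omega\sigma(\omega)F(\omega)$, so that $\sigma(1)$ is the total mass. Inequalities between measures are pointwise, $\preceq$ is the Loewner order, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $n\ge1$.

\subsection{Sampling designs}

For $\mu\in(0,1]^N$, let $P_\mu$ be the Poisson design that includes the units independently with probabilities $\mu_i$.

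\begin{definition}[$(n,\kappa)$-design]
A probability measure $P$ on the subsets of $\D$ is an $(n,\kappa)$-design if $P\le\kappa P_\mu$ for some $\mu$ with $\sum_i\mu_i\le n$.
\end{definition}

The constant $\kappa\ge1$ enters our bounds only through its logarithm. The following designs are covered.
\begin{enumerate}[label=\roman*)]
\item Poisson sampling, with or without replacement, has $\kappa=1$. With replacement and intensities $\mu_i$, the distinct units are included independently with probabilities $1-e^{-\mu_i}$.
\item Multinomial sampling has $\kappa\le e\sqrt n$. It is Poisson sampling with replacement, conditioned on an event of probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$.
\item Conditional Poisson sampling, including simple random sampling, has $\kappa\le7\sqrt n$. Here $P_\mu$ is conditioned on $|S|=n=\sum_i\mu_i$. An integer mean is a mode of $|S|$ \citep{Darroch1964}, and the bound follows from Chebyshev's inequality.
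\end{enumerate}
An integrable estimator that depends on multiplicities is first replaced by its conditional expectation given the set of distinct units \citep{Basu1958}. This increases no convex risk.

\subsection{Safe strategies and enlargements}

A \emph{strategy} selects units one at a time, possibly at random and depending on the responses already seen. It then stops and reports an estimate $\tilde\theta$.

\begin{definition}[Safe strategy]
A strategy is safe for $(P,\hat\theta)$ if $\E f(\tilde\theta)\le\E f(\hat\theta(S))$ for every response vector and every convex function $f:\R^p\to\R$.
\end{definition}

Our upper bounds use only the following single-stage strategies.

\begin{definition}[Enlargement]
An enlargement of $P$ is a random pair $(T,\nu)$, where $T\subset\D$, $\nu$ is a probability measure on the subsets of $T$, and $\E\nu=P$. Its size is $\E|T|$. The enlarged version of an estimator $\hat\theta$ is $\tilde\theta=\nu(\hat\theta)$.
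\end{definition}

We measure the responses in $T$ and average the fits over subsamples of $T$. If $S$ is drawn from $\nu$, then $S$ has law $P$ and $S\subset T$. Hence $\tilde\theta$ is a Rao--Blackwellisation of $\hat\theta$.

A \emph{control statistic} is a function $Z(\omega)\in\R^q$ that is known at the design stage. The main example is $\hat\theta(\omega)$ evaluated on predicted responses. Covariances of $Z$ and $\hat\theta$ are taken under $P$, with the responses held fixed.

\begin{proposition}[Properties of enlargements]\label{prop:basic}
Let $(T,\nu)$ be an enlargement of $P$. The following hold for every estimator and every response vector.
\begin{enumerate}[label=\alph*)]
\item The strategy is safe. In particular, $\E\tilde\theta=\E\hat\theta$ and $\Cov(\tilde\theta)\preceq\Cov(\hat\theta)$.
\item If $\Cov(\nu(Z))\preceq\eta\,\Cov(Z)$ with $\eta\le1$, then for every $p\times q$ matrix $B$,
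\[
\Cov(\tilde\theta)\preceq\Cov(\hat\theta-BZ)+2\sqrt\eta\,\Cov(\hat\theta).
\]
\item If $\hat\Gamma(S)$ is unbiased for $\Cov(\hat\theta)$, then $\nu(\hat\Gamma)-\nu\bigl((\hat\theta-\tilde\theta)(\hat\theta-\tilde\theta)\T\bigr)$ is unbiased for $\Cov(\tilde\theta)$.
\end{enumerate}
\end{proposition}

The best matrix $B$ in b) depends on all $N$ responses. The enlargement achieves its effect without estimating it.

\subsection{The size function}

Put $h(x)=x\log x-x+1$. For $\Lambda\ge0$, let $s_n(\Lambda)$ be the unique $s\ge n$ with $nh(s/n)=\Lambda$. Then $s_n(\Lambda)\ge n+\sqrt{2n\Lambda}$, and $s_n(\Lambda)=n+\sqrt{2n\Lambda}+O(\Lambda)$ for $\Lambda\le n$.

\begin{lemma}[Stability]\label{lem:size}
If $0\le\Lambda'\le\Lambda$, then $0\le\sqrt{s_n(\Lambda)}-\sqrt{s_n(\Lambda')}\le\sqrt{\Lambda-\Lambda'}$. In particular, $\sqrt{s_n(\Lambda)}\le\sqrt n+\sqrt\Lambda$.
\end{lemma}

\section{Optimal enlargements}\label{sec:main}

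We collect the tools in Section~\ref{sec:tools}. Upper bounds follow in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{Four lemmas}\label{sec:tools}

For a non-zero vector $a$, put $\psi(a)=aa\T/\|a\|$.

\begin{lemma}[Change of density; \citealp{Lewis1978}]\label{lem:lewis}
If finitely many non-zero vectors $a_i$ span $\R^d$, there is an invertible matrix $L$ with $\sum_i\psi(La_i)=I$.
\end{lemma}

Equivalently, the scheme $\mu_i\propto\|La_i\|$ satisfies the D-optimality condition of \citet[Proposition~1]{Imberg2023} for gradients $a_i$. We shall apply it to the population whose members are the possible subsamples.

Next, let $u_1,\dots,u_N$ be independent and uniform on $(0,1)$. For a law $Q$ on the subsets of $\D$, build a set $S_Q$ by visiting $i=1,\dots,N$ in turn. Unit $i$ is included if $u_i$ is at most its conditional inclusion probability under $Q$, given the earlier decisions. Then $S_Q$ has law $Q$, and all the sets $S_Q$ are defined on one probability space.

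\begin{lemma}[Common cover]\label{lem:cover}
Let $a>0$, $0<\vartheta<1$ and $b=\log(1+\vartheta(1-\vartheta)a)$. Put $S^+=\{i:u_i\le\mu_i(e^a-1)/a\}$. If $Q\le e^\lambda P_\mu$, then
\[
\E\exp\bigl(b\,|S_Q\setminus S^+|\bigr)\le e^{\vartheta\lambda}.
\]
\end{lemma}

So one slightly larger Poisson sample nearly contains a sample from each such $Q$. The sequential coupling is that of \citet{Marton1986}, and the inequality is in the spirit of \citet{Talagrand1995}. We need its exact constants.

\begin{lemma}[Localisation]\label{lem:local}
Let $\sum_i\mu_i\le n$, let $F$ be any $\R^d$-valued function of $\omega$, and let $0<\varepsilon\le1/2$. There are a random set $T$ and a random probability measure $\nu$ on the subsets of $\D$ such that $\E\nu=P_\mu$ and
\[
\Cov(\nu(F))\preceq\varepsilon\,\Cov_{P_\mu}(F),\qquad
\E\,\nu\{\omega\not\subset T\}\le\varepsilon,\qquad
\sqrt{\E|T|}\le\sqrt n+C\sqrt{d\log\frac{n+d}{\varepsilon}}.
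\]
\end{lemma}

The proof generates the sample from small Gaussian increments, and reveals only the part of each increment that is uncorrelated with $F$. This is a form of the stochastic localisation of \citet{Eldan2013}. Withholding directions in order to preserve integrals is an idea used by \citet{EldanSingh2018} and \citet{EldanShamir2022}, and is related to the convex partitions of \citet{Gromov2003}. What we add is the count of the units that remain undecided.

The last lemma turns an incomplete construction into an exact enlargement.

\begin{lemma}[Completion]\label{lem:complete}
Let $P$ be an $(n,\kappa)$-design, let $P(Z)=0$, and let $0<w\le1$. Let $\sigma$ be a random non-negative measure on the subsets of a random set $T_0$. Assume that $\sigma(1)\ge1/2$ almost surely, that $\E\sigma\le P$, and that $1-\E\sigma(1)\le w^2/(8\kappa n^2)$. Then $P$ has an enlargement with
\[
\Cov(\nu(Z))\preceq4\,\E\bigl[\sigma(Z)\sigma(Z)\T\bigr]+4w\,\Cov(Z),\qquad
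\E|T|\le\E\bigl[(\sigma(1)+w)|T_0|\bigr]+1.
\]
\end{lemma}

\subsection{Attainable covariance matrices}\label{sec:upper}

\begin{theorem}[Determinant bound]\label{thm:det}
Let $P$ be an $(n,\kappa)$-design and $Z$ any $q$-dimensional control statistic with $\Cov(Z)\preceq\Gamma$. Let $0\prec\Gamma_*\preceq\Gamma$ and $\Lambda=\log(\det\Gamma/\det\Gamma_*)$. Then $P$ has an enlargement with $\Cov(\nu(Z))\preceq\Gamma_*$ and
\[
\sqrt{\E|T|}\le\sqrt{s_n(\Lambda)}+Cq\sqrt{\log\bigl(\kappa(n+q+\Lambda)\bigr)}.
\]
\end{theorem}

The proof groups the subsamples into cells using Lemma~\ref{lem:lewis}, and draws one representative from each cell using the common uniform variables. It then discards representatives at random until those that remain are linearly independent in a quantitative sense. By Lemma~\ref{lem:cover}, a representative costs a multiple of the logarithm of one over its cell probability. Linear independence bounds the sum of these logarithms by $\Lambda$, up to the error term. This is where the determinant enters.

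The error term of Theorem~\ref{thm:det} is small compared with $\sqrt n$ only if $q^2\log n$ is small compared with $n$. The next theorem replaces $q^2$ by $q$, at the cost of the leading constant.

\begin{theorem}[Many control statistics]\label{thm:high}
Let $P$ be an $(n,\kappa)$-design, $Z$ any $q$-dimensional control statistic, and $0<\eta\le1$. Then $P$ has an enlargement with $\Cov(\nu(Z))\preceq\eta\,\Cov(Z)$ and
\[
\sqrt{\E|T|}\le\sqrt n+C\sqrt{q\log\frac{\kappa(n+q)}{\eta}}.
\]
\end{theorem}

Theorem~\ref{thm:high} follows from Lemmas~\ref{lem:local} and~\ref{lem:complete}. Neither theorem places any condition on $N$, on the smallest inclusion probability, or on the regularity of $Z$.

\subsection{Optimality}\label{sec:lower}

Let $y^\circ$ be a vector of anticipated responses, and take $Z$ to be $\hat\theta$ evaluated at $y^\circ$. Theorem~\ref{thm:det} then gives a safe strategy whose covariance at $y^\circ$ is at most $\Gamma_*$. In the worst case, no safe strategy is appreciably cheaper.

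\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\Gamma$ and $\Gamma_*$ be positive definite $q\times q$ matrices, and suppose that $\Lambda=\log(\det\Gamma/\det\Gamma_*)$ is positive and satisfies $\Lambda\ge Cq\log(n+q+\Lambda)$. Then there are a population with binary responses, a Poisson design of expected size $n$, a $q$-dimensional estimator $\hat\theta$, and a response vector $y^\circ$ such that
\begin{enumerate}[label=\alph*)]
\item $\Cov(\hat\theta)\preceq\Gamma$ at $y^\circ$;
\item every safe strategy with $\Cov(\tilde\theta)\preceq\Gamma_*$ at $y^\circ$ measures, at $y^\circ$, a set $T$ with
\[
\sqrt{\E|T|}\ge\sqrt{s_n(\Lambda)}-C\sqrt{q\log(n+q+\Lambda)}.
\]
\end{enumerate}
\end{theorem}

The estimator in the proof reports, for each of $q$ domains, whether the estimated domain total reaches a threshold. For Poisson designs the three theorems combine as follows.
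\begin{enumerate}[label=\roman*)]
\item If $\Lambda=O(n)$ and $\Lambda/(q^2\log(n+q))\to\infty$, the worst-case number of additional units is $(1+o(1))(s_n(\Lambda)-n)$. If also $\Lambda=o(n)$, this equals $(1+o(1))\sqrt{2n\Lambda}$.
\item Fix $q$ and $x>1$, and allow $xn$ units in expectation. The smallest factor $\eta$ for which the reduction from $\Gamma$ to $\eta\Gamma$ can always be guaranteed is
\[
\exp\Bigl\{-\frac nq\,(x\log x-x+1)+O\bigl(\sqrt{n\log n}\bigr)\Bigr\}.
\]
Independent replication, for an integer $x$, gives the factor $1/x$.
\item Let $q$ be arbitrary, with $\eta\le(n+q)^{-C}$ and $q\log(1/\eta)\le n$. Then the worst-case number of additional units is of exact order $\sqrt{nq\log(1/\eta)}$.
\end{enumerate}

\section{Consequences for optimal design}\label{sec:design}

\subsection{Optimality criteria and invariance}

Usually the target is a value of a criterion rather than a matrix. Let $\Phi$ be a continuous convex function on the positive semi-definite $q\times q$ matrices that is monotone in the Loewner order. The A-, c-, E- and L-criteria are examples. Given $\Gamma\succ0$ and a level $\varphi>\Phi(0)$, define
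\begin{equation}\label{eq:rate}
\Lambda_\Phi=\min\Bigl\{\log\frac{\det\Gamma}{\det\Gamma'}:\ 0\prec\Gamma'\preceq\Gamma,\ \Phi(\Gamma')\le\varphi\Bigr\}.
\end{equation}
Consider all Poisson designs of expected size $n$, all $q$-dimensional estimators, and all anticipated responses $y^\circ$ at which $\Cov(\hat\theta)\preceq\Gamma$. For each of these, take the infimum of $\E|T|$ at $y^\circ$ over the safe strategies with $\Phi(\Cov(\tilde\theta))\le\varphi$ at $y^\circ$. Let $s_\Phi$ be the supremum of these infima.

\begin{proposition}[Minimax cost of a criterion]\label{prop:phi}
With $m=n+q+\Lambda_\Phi$,
\[
-C\sqrt{q\log m}\ \le\ \sqrt{s_\Phi}-\sqrt{s_n(\Lambda_\Phi)}\ \le\ Cq\sqrt{\log m}.
\]
The upper bound always holds. The lower bound holds if $\Lambda_\Phi\ge Cq\log m$.
\end{proposition}

For the usual criteria, \eqref{eq:rate} is solved by Hadamard's inequality. Let $\gamma_1,\dots,\gamma_q$ be the eigenvalues of $\Gamma$, let $\log^+=\max(\log,0)$, and let $\varphi\le\Phi(\Gamma)$.
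\begin{enumerate}[label=\roman*)]
\item For the c-criterion, $\Lambda_\Phi=\log(c\T\Gamma c/\varphi)$.
\item For the E-criterion, $\Lambda_\Phi=\sum_j\log^+(\gamma_j/\varphi)$.
\item For the trace criterion, $\Lambda_\Phi=\sum_j\log^+(\gamma_j/t)$, where $t$ solves $\sum_j\min(\gamma_j,t)=\varphi$.
\end{enumerate}
The last formula is the reverse water-filling rule of rate--distortion theory \citep[Chapter~10]{Cover2006}. The cost $s_n(\Lambda)$ of a given target is unchanged by non-singular affine re-parameterisation, even if the criterion that selected the target is not.

\subsection{Auxiliary-variable-assisted designs}

Suppose that the responses follow an auxiliary model, independently of the randomisation. The anticipated covariance \citep{Isaki1982,Imberg2023} is the model expectation $\E_{\mathrm M}$ of the design covariance. We use the exact covariance rather than its first-order approximation.

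\begin{proposition}[Anticipated covariance]\label{prop:anticipated}
Assume that $\E_{\mathrm M}\|\hat\theta(\omega)\|^2<\infty$ for every $\omega$. Put $Z(\omega)=\E_{\mathrm M}\hat\theta(\omega)$ and $\Gamma_{\mathrm{res}}=\E_{\mathrm M}\Cov(\hat\theta-Z)$. Then, for every enlargement,
\[
\E_{\mathrm M}\Cov(\hat\theta)=\Cov(Z)+\Gamma_{\mathrm{res}},\qquad
\E_{\mathrm M}\Cov(\tilde\theta)\preceq\Cov(\nu(Z))+\Gamma_{\mathrm{res}}.
\]
\end{proposition}

The term $\Cov(Z)$ is the part of the sampling error that the model can predict. Theorems~\ref{thm:det} and~\ref{thm:high} reduce it with $q=p$.

One need not trust a single model. Let $n\ge2$, let $P$ be one of the designs listed in Section~\ref{sec:prelim}, and stack the predictions of several models, or any other known statistics, into a vector $Z$ of dimension $q\le n/\log n$. Take $\eta=n^{-2}$ in Theorem~\ref{thm:high}. This gives one enlargement, of size $n+O(\sqrt{nq\log n})$, such that
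\[
\Cov(\tilde\theta)\preceq\Cov(\hat\theta-BZ)+\frac2n\,\Cov(\hat\theta)
\]
for all estimators, all response vectors and all matrices $B$ simultaneously.

\section{Discussion}

We have determined, up to the stated error terms, the worst-case number of measurements with which a prescribed covariance can be bought safely. The answer depends on the target only through its determinant, and sequential selection does not improve it.

The results have four limitations. First, they bound the expected number of measurements and ignore computation, so they are relevant when measurement is the dominant cost. Second, an enlargement leaves the bias of $\hat\theta$ unchanged, and removes only variance that the control statistics explain. Third, the lower bound is a worst case, and particular estimators or fixed-size designs can be much cheaper. Fourth, we have identified the leading constant only when $\Lambda$ is large compared with $q^2\log(n+q)$. We do not know whether the factor $q$ in Theorem~\ref{thm:det} can be replaced by $\sqrt q$.

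\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:size}}

Write $s=s_n(\Lambda)$ and $s'=s_n(\Lambda')$, so that $n\le s'\le s$. Since $\log z\ge1-z^{-1/2}$ for $z\ge1$,
\[
\Lambda-\Lambda'=\int_{s'}^{s}\log\frac tn\,dt\ \ge\ \int_{s'}^{s}\Bigl(1-\sqrt{s'/t}\Bigr)dt=\bigl(\sqrt s-\sqrt{s'}\bigr)^2 .
\]

\subsection{Proof of Lemma \ref{lem:lewis}}

The map $L\mapsto\sum_i\|La_i\|$ is a norm on the $d\times d$ matrices. Hence $\sum_i\|La_i\|-\log|\det L|$ attains its minimum at an invertible $L$. Differentiating along $(I+tX)L$ at $t=0$ gives $\tr\bigl(X\sum_i\psi(La_i)\bigr)=\tr X$ for every matrix $X$.

\subsection{Proof of Lemma \ref{lem:cover}}

Put $t=(e^a-1)/a\ge1$. We use two elementary inequalities, valid for $x\ge1$:
\begin{equation}\label{eq:elem}
a(x-t)\le h(x),\qquad x+\vartheta(1-\vartheta)h(x)\le(1-\vartheta)x^{1+\vartheta}+\vartheta x^\vartheta .
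\end{equation}
The first says that $h$ lies above its tangent at $e^a$. For the second, let $g(x)=(1-\vartheta)x^{1+\vartheta}+\vartheta x^\vartheta-x$. Then $g$, $g'$, $h$ and $h'$ vanish at $1$, and
\[
g''(x)=\vartheta(1-\vartheta)x^{\vartheta-1}(1+\vartheta-\vartheta/x)\ge\vartheta(1-\vartheta)/x=\vartheta(1-\vartheta)h''(x).
\]

Let $\pi_i$ be the conditional inclusion probability used at step $i$. Put $r_i=\mu_i/\pi_i$ if $i\in S_Q$, and $r_i=(1-\mu_i)/(1-\pi_i)$ otherwise. Then $\prod_ir_i=P_\mu(S_Q)/Q(S_Q)\ge e^{-\lambda}$. Given $u_1,\dots,u_{i-1}$, the expectation of $r_i^\vartheta\exp(b\,1\{i\in S_Q\setminus S^+\})$ is
\begin{equation}\label{eq:onestep}
(1-\pi_i)^{1-\vartheta}(1-\mu_i)^\vartheta+(\mu_i/\pi_i)^\vartheta\bigl[\pi_i+(e^b-1)(\pi_i-t\mu_i)_+\bigr],
\end{equation}
where the second term is zero if $\pi_i=0$.

By the weighted arithmetic--geometric mean inequality, the first term is at most $1-(1-\vartheta)\pi_i-\vartheta\mu_i$. If $\pi_i\le t\mu_i$, the same inequality bounds the second term by $(1-\vartheta)\pi_i+\vartheta\mu_i$. Otherwise put $x=\pi_i/\mu_i>t$. By \eqref{eq:elem}, the second term is then
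\[
\mu_ix^{-\vartheta}\bigl[x+\vartheta(1-\vartheta)a(x-t)\bigr]\le\mu_i\bigl[(1-\vartheta)x+\vartheta\bigr]=(1-\vartheta)\pi_i+\vartheta\mu_i .
\]
Hence \eqref{eq:onestep} is at most $1$. Iterating over $i$ gives $\E\bigl[\exp(b|S_Q\setminus S^+|)\prod_ir_i^\vartheta\bigr]\le1$, and the lemma follows.

\subsection{Proof of Lemma \ref{lem:local}}

\paragraph{Gaussian representation.}
Choose $k\ge1$ with $2^k\mu_i\ge1$ for all $i$. For $1\le j\le k$ put
\[
\pi_{ij}=\frac{\min(1,2^{j-1}\mu_i)}{\min(1,2^j\mu_i)},\qquad \D_j=\{i:\mu_i<2^{1-j}\}.
\]
Then $\prod_j\pi_{ij}=\mu_i$, and $\pi_{ij}<1$ exactly when $i\in\D_j$. For $i\in\D_j$, let the variables $G_{ij}$ be independent and normal, with variance $1$ and $\Pr(G_{ij}>0)=\pi_{ij}$. Let $S$ be the set of units $i$ all of whose variables $G_{ij}$ are positive. It has law $P_\mu$.

Choose $\rho\in(0,1)$ and an integer $J$ such that $(1-\rho)^J=1/(2N)$ and $kJ\rho^2\le\varepsilon$. This is possible because the first condition gives $\rho\le\log(2N)/J$. Put $\alpha_t=(1-\rho)^t$ and $\Delta_t=\alpha_{t-1}-\alpha_t=\rho\alpha_{t-1}$. Write
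\[
G_{ij}=\E G_{ij}+\sum_{t=1}^J\sqrt{\Delta_t}\,\xi_{ijt}+\sqrt{\alpha_J}\,\xi_{ij,J+1}
\]
with independent standard normal variables $\xi_{ijt}$.

\paragraph{The procedure.}
Start with $T_k=\D$ and run rounds $j=k,\dots,1$. The participants in round $j$ are $I_j=T_j\cap\D_j$, and the round has $J$ steps. Within a round we drop the index $j$ from the Gaussian variables. We write $\xi_t=(\xi_{ijt})_{i\in I_j}$, and let $\mathcal F_t$ be everything revealed up to step $t$, earlier rounds included.

At step $t$, let $\Pi_t$ be the orthogonal projection onto the column space of the $|I_j|\times d$ matrix $\E[\xi_tF(S)\T\mid\mathcal F_{t-1}]$. Reveal $(I-\Pi_t)\xi_t$.

The matrix $\Pi_t$ is $\mathcal F_{t-1}$-measurable and has trace at most $d$. The variables of step $t$ are independent of all those used earlier. By induction, given what has been revealed, the withheld vectors $\Pi_r\xi_r$ are therefore independent $N(0,\Pi_r)$ vectors, and are independent of the unused variables. In particular, given $\mathcal F_t$, the variable $G_i$ of a participant is normal. We denote its mean by $x_{it}$. Its variance is
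\[
v_{it}=\alpha_t+\sum_{r\le t}\Delta_r(\Pi_r)_{ii}.
\]

Let $\ell\ge1$ be a parameter and put $\ell_j=\ell+j$. At the end of the round, form $T_{j-1}$ by deleting from $T_j$ the participants with $x_{iJ}<-\sqrt{2\ell_jv_{iJ}}$. A deleted unit has $G_i>0$ with conditional probability at most $e^{-\ell_j}$. After the last round, let $T=T_0$, and let $\nu$ be the conditional law of $S$ given everything revealed. Then $\E\nu=P_\mu$.

\paragraph{The covariance.}
Fix $c\in\R^d$, put $f=c\T F(S)$, and condition on $\mathcal F_{t-1}$. Let
\[
\zeta=\alpha_{t-1}^{-1/2}\Bigl(\sum_{r=t}^J\sqrt{\Delta_r}\,\xi_r+\sqrt{\alpha_J}\,\xi_{J+1}\Bigr).
\]
This is a standard normal vector with coordinatewise correlation $\sqrt\rho$ with $\xi_t$. The variable $f$ is a function of $\zeta$ and of variables that are independent of $(\xi_t,\zeta)$.

Let $g(\zeta)=\E[f\mid\mathcal F_{t-1},\zeta]$ have Hermite expansion $\sum_lg_l$, with $g_l$ of degree $l$. Mehler's formula gives
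\[
\E[f\mid\mathcal F_{t-1},\xi_t]=\sum_{l\ge0}\rho^{l/2}g_l(\xi_t).
\]
The term of degree one equals $\xi_t\T\E[\xi_tf\mid\mathcal F_{t-1}]$. It is a linear function of $\Pi_t\xi_t$, so its conditional mean given $\mathcal F_t$ is zero. The terms of higher degree have total variance at most $\rho^2\Var(f\mid\mathcal F_{t-1})$. Therefore
\[
\E\bigl(\E[f\mid\mathcal F_t]-\E[f\mid\mathcal F_{t-1}]\bigr)^2\le\rho^2\Var(f).
\]
The $kJ$ martingale increments are orthogonal, so $\Var(c\T\nu(F))\le kJ\rho^2\Var(f)\le\varepsilon\Var(f)$.

\paragraph{The survivors of one round.}
Condition on the start of round $j$, and assume that $I_j$ is non-empty. Put $\delta=\sqrt{d\ell_j/|I_j|}$ and
\[
b_{it}=2\delta+\frac{\ell_j}{\delta}\Bigl(\alpha_J+\sum_{r\le t}\Delta_r(\Pi_r)_{ii}\Bigr).
\]
Then $b_{iJ}=2\delta+\ell_jv_{iJ}/\delta\ge2\sqrt{2\ell_jv_{iJ}}$. A survivor thus has $x_{iJ}+b_{iJ}\ge\sqrt{2\ell_jv_{iJ}}$, and so
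\[
1\{i\text{ survives}\}\le\Pr(G_i+b_{iJ}>0\mid\mathcal F_J)+e^{-\ell_j}.
\]
The sequence $b_{it}$ is non-decreasing in $t$, and $b_{it}$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the density of $G_i$ is at most $(2\pi\alpha_{t-1})^{-1/2}$. Hence
\[
\Pr(G_i+b_{iJ}>0)\le\pi_{ij}+\frac{b_{i0}}{\sqrt{2\pi}}+\frac{\ell_j}{\delta\sqrt{2\pi}}\sum_{t=1}^J\frac{\Delta_t}{\sqrt{\alpha_{t-1}}}\,\E(\Pi_t)_{ii}.
\]
We sum over $i\in I_j$, using $\tr\,\Pi_t\le d$, $|I_j|\alpha_J\le1$ and $\sum_t\Delta_t/\sqrt{\alpha_{t-1}}\le\int_0^1\alpha^{-1/2}d\alpha=2$. Since $5/\sqrt{2\pi}<2$, the expected number of surviving participants is at most
\begin{equation}\label{eq:survive}
\sum_{i\in I_j}\pi_{ij}+2\sqrt{|I_j|\,d\ell_j}+|I_j|e^{-\ell_j}.
\end{equation}

\paragraph{Summing over rounds.}
Let $M_j=\E\sum_{i\in T_j}\max(\mu_i,2^{-j})$. Then $M_k\le n$, $M_0=\E|T|$ and $\E|I_j|\le2^jM_j$. In round $j$, a non-participant keeps its weight $\mu_i$. A surviving participant receives the weight $2^{1-j}$, and $2^{1-j}\pi_{ij}=\max(\mu_i,2^{-j})$. By \eqref{eq:survive} and Jensen's inequality,
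\[
M_{j-1}\le(1+2e^{-\ell_j})M_j+4\sqrt{2^{-j}d\ell_jM_j}.
\]
It follows that $\sqrt{M_{j-1}}\le(1+e^{-\ell_j})\sqrt{M_j}+2\sqrt{2^{-j}d\ell_j}$. As $\prod_j(1+e^{-\ell-j})\le1+e^{-\ell}$, we obtain
\[
\sqrt{M_j}\le(1+e^{-\ell})\bigl(\sqrt n+C\sqrt{d\ell}\bigr)\qquad\text{for all }j.
\]
If $S\not\subset T$, some unit was deleted in a round in which its Gaussian variable was positive. Therefore
\[
\E\,\nu\{\omega\not\subset T\}\le\sum_j2^jM_je^{-\ell-j}\le3e^{-\ell}\max_jM_j .
\]
Take $\ell$ to be a sufficiently large absolute multiple of $\log((n+d)/\varepsilon)$. The last expression is then at most $\varepsilon$, and $e^{-\ell}\sqrt n\le1$. This completes the proof.

\subsection{Proof of Lemma \ref{lem:complete}}

Let $R=P-\E\sigma$ and $r=R(1)$, so that $r\le w$. Independently of $(T_0,\sigma)$, select a subset $\omega$ with probability $R(\omega)/w$, and select nothing with probability $1-r/w$. If $\omega$ is selected, put $\sigma'=\sigma+w\delta_\omega$ and $T=T_0\cup\omega$. Otherwise put $\sigma'=\sigma$ and $T=T_0$. Then $\E\sigma'=P$.

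Define a new probability measure by $\E'X=\E[\sigma'(1)X]$, and put $\nu=\sigma'/\sigma'(1)$. Then $\E'\nu=P$, so $(T,\nu)$ is an enlargement under the new measure. Since $\sigma'(1)\ge1/2$ and $R\le P$, for every vector $c$,
\[
\E'\nu(c\T Z)^2\le2\,\E\sigma'(c\T Z)^2\le4\,\E\sigma(c\T Z)^2+4w\,P\bigl((c\T Z)^2\bigr).
\]
Moreover, by independence and $\E\sigma(1)+w\le2$,
\[
\E'|T|\le\E\bigl[(\sigma(1)+w)|T_0|\bigr]+\frac2w\,R(|\omega|).
\]
Finally, $P(|\omega|^2)\le\kappa(n^2+n)\le2\kappa n^2$. By the Cauchy--Schwarz inequality, $R(|\omega|)\le\sqrt{2\kappa n^2r}\le w/2$.

\subsection{Proof of Theorem \ref{thm:det}}

After an affine transformation of $Z$ we may assume that $P(Z)=0$ and $\Gamma_*=I$. Then $\Gamma\succeq I$ and $\det\Gamma=e^\Lambda$, so $\Gamma\preceq e^\Lambda I$. We ignore subsets of $P$-probability zero. Put
\[
d=q+1,\quad m=8\kappa(n+q+\Lambda),\quad\varepsilon=m^{-3},\quad w=e^{-\Lambda}/m,\quad r=w^2/m^4 .
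\]
Note that $m\ge8d\ge16$. Let $V=(1,Z\T)\T$, let $\Sigma=\mathrm{diag}(1,\Gamma)$, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Then $P(V)=e_1$, $P(VV\T)\preceq\Sigma$ and $P(\|V\|^2)\le de^\Lambda$.

\paragraph{Step 1: cells.}
Apply Lemma~\ref{lem:lewis} to the vectors $P(\omega)V(\omega)$ together with $e_1,\dots,e_d$. With $U=LV$ we obtain
\begin{equation}\label{eq:lewis}
P(\psi(U))+\sum_{j=1}^d\psi(Le_j)=I .
\end{equation}
Taking traces gives $P(\|U\|)\le d$. Also $\|Le_j\|\le1$ for every $j$, so $\|U\|\le\sqrt d\,\|V\|$. By Markov's inequality, $\|U\|$ exceeds $\varrho=(2d^2e^\Lambda/r)^{1/2}$ with probability at most $r/2$.

Cover the ball of radius $\varrho$ by the unit ball and the shells $2^{l-1}<\|u\|\le2^l$. At most $Cm$ shells are needed. By the usual volume bound, the shell with index $l$ can be partitioned into at most $(9/\varepsilon)^d$ sets of diameter at most $\varepsilon2^{l-1}$. The same holds for the unit ball, with $l=0$.

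Call the preimages of these sets under $U$ \emph{cells}. Fix an upper bound $K\ge m$ for their number, with $\log K\le Cd\log m$. If $\omega$ and $\omega'$ lie in the same cell, then
\begin{equation}\label{eq:cell}
\|U(\omega')-U(\omega)\|\le\varepsilon\,(1+\|U(\omega)\|).
\end{equation}
Keep the cells of probability at least $r/(2K)$. Denote them by $\Omega_k$, put $p_k=P(\Omega_k)$, and let $P_0$ be the restriction of $P$ to their union. The measure $P-P_0$ has mass at most $r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:junk}
(P-P_0)(\|V\|)\le\sqrt d/m^3,\qquad(P-P_0)(\|U\|)\le d/m^3 .
\end{equation}

\paragraph{Step 2: one representative per cell.}
Let $\mathcal R$ be the compact convex set of measures $R$ with $P_0/2\le R\le3P_0/2$. For $R\in\mathcal R$, let $Q_k=R(\cdot\mid\Omega_k)$ and $S_k=S_{Q_k}$, using the same uniform variables for all $k$. Write $U_k=U(S_k)$ and $V_k=V(S_k)$, and define
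\[
f=\sum_kR(\Omega_k)U_k-R(U),\qquad A=\sum_kR(\Omega_k)\psi(U_k)+\sum_j\psi(Le_j).
\]

By \eqref{eq:cell}, $\|f\|\le\varepsilon R(1+\|U\|)\le3\varepsilon d$. The identity
\[
\psi(u)-\psi(v)=(u-v)\frac{u\T}{\|u\|}+v\Bigl(\frac u{\|u\|}-\frac v{\|v\|}\Bigr)\T
\]
shows that $\|\psi(u)-\psi(v)\|\le3\|u-v\|$. Hence, by \eqref{eq:lewis}--\eqref{eq:junk},
\[
A\succeq\tfrac12(1-d/m^3)I-9\varepsilon d\,I\succeq\tfrac13I .
\]
So $z=A^{-1}f$ satisfies $\|z\|\le9\varepsilon d\le2/m^2$. These bounds hold for every choice of representatives.

Define the random measure
\[
\tau=\sum_kR(\Omega_k)\Bigl(1-\frac{z\T U_k}{\|U_k\|}\Bigr)\delta_{S_k}.
\]
Then $\tau(U)=R(U)+f-\sum_kR(\Omega_k)\psi(U_k)z=R(U)+\sum_j\psi(Le_j)z$. Multiplying by $L^{-1}$ gives
\begin{equation}\label{eq:tau}
\tau(V)-R(V)=\sum_j\frac{z\T Le_j}{\|Le_j\|}\,e_j,\qquad\text{so}\qquad\|\tau(V)-R(V)\|\le\sqrt d\,\|z\|\le1/m .
\end{equation}

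We now choose $R$ to make $\tau$ unbiased. Since $|\E\tau-R|\le2R/m^2\le P_0/2$, the map $R\mapsto P_0+R-\E\tau$ sends $\mathcal R$ into itself.

This map is continuous. The probability of a given tuple of representatives is a product of $N$ interval lengths. These depend continuously on the conditional inclusion probabilities, and hence on $R$, because $R\ge P_0/2$. For a given tuple the weights of $\tau$ are also continuous in $R$, because $A\succeq I/3$.

By Brouwer's theorem the map has a fixed point. We fix this $R$ from now on, so that $\E\tau=P_0$. Taking expectations in \eqref{eq:tau} gives $\|P_0(V)-R(V)\|\le1/m$. Together with \eqref{eq:junk} and \eqref{eq:tau}, this yields
\[
\|\tau(V)-e_1\|\le3/m .
\]
We may write $\tau=\sum_kx_kp_k\delta_{S_k}$ with $0<x_k\le2$. We also record that
\begin{equation}\label{eq:density}
Q_k\le3P/p_k\le e^{\lambda_k}P_\mu,\qquad\lambda_k=\log(3\kappa/p_k)\le\log(6\kappa K/r)\le Cm^2 .
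\end{equation}

\paragraph{Step 3: discarding representatives.}
Condition on the representatives and put $v_k=p_kV_k$. We move the vector $x$ in the cube with sides $[0,K^4]$, in the manner of \citet{Beck1981} and \citet{Deville2004}, but along approximate linear dependencies.

Let $\mathcal I=\{k:x_k>0\}$. Stop if some $x_k$ equals $K^4$. Stop also if there is no unit vector $c$, supported on $\mathcal I$, with $\|\sum_kc_kv_k\|\le K^{-7}$. Otherwise choose such a $c$. The line through $x$ in direction $c$ meets the cube in a segment with $x$ in its interior. Move to one of its two endpoints, with probabilities that preserve the mean.

Each move either removes an index from $\mathcal I$ or ends the process, so there are at most $K$ moves. Each has length at most $K^{9/2}$. Hence $\sum_kx_kv_k$ changes in total by at most $K\cdot K^{9/2}\cdot K^{-7}\le1/m$.

With the final $x$ and $\mathcal I$, put $\sigma=\sum_kx_kp_k\delta_{S_k}$ and $T_0=\bigcup_{k\in\mathcal I}S_k$. Then
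\begin{equation}\label{eq:sigma}
\E\sigma=P_0,\qquad\|\sigma(V)-e_1\|\le4/m\le1/4 .
\end{equation}

\paragraph{Step 4: the size of $T_0$.}
Let $\mathcal E$ be the event that some final $x_k$ equals $K^4$. By Markov's inequality, its probability given the representatives is at most $2K^{-3}$. By \eqref{eq:density},
\[
\E|S_k|\le\log\E e^{|S_k|}\le\lambda_k+(e-1)n\le Cm^2 .
\]
Hence $\E[|T_0|1_{\mathcal E}]\le2K^{-3}\cdot K\cdot Cm^2\le C$.

Outside $\mathcal E$, the Gram matrix $G$ of $(v_k)_{k\in\mathcal I}$ satisfies $G\succeq K^{-14}I$. In particular, $|\mathcal I|\le d$. Put $W=\sum_kp_kV_kV_k\T$, the sum being over all retained cells, and let $D=\mathrm{diag}(p_k)_{k\in\mathcal I}$. By Sylvester's determinant identity,
\[
\det(I+W)\ge\det\Bigl(I+\sum_{k\in\mathcal I}\frac{v_kv_k\T}{p_k}\Bigr)=\det\bigl(I+D^{-1/2}GD^{-1/2}\bigr)\ge\frac{K^{-14d}}{\prod_{k\in\mathcal I}p_k}.
\]
By \eqref{eq:density}, $I+\E W\preceq I+3\Sigma\preceq4\Sigma$. Concavity of $\log\det$ then gives $\E\log\det(I+W)\le\Lambda+d\log4$.

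Let $M=Cd^2\log m$, with $C$ so large that $M$ exceeds both $d\log(12\kappa K^{14})$ and $d\log(1+K)$. Since $\log\det(I+W)\ge0$, we conclude that
\begin{equation}\label{eq:entropy}
\E\Bigl[1_{\mathcal E^c}\sum_{k\in\mathcal I}\lambda_k\Bigr]\le\Lambda+M .
\end{equation}

Take $a$, $\vartheta$, $b$ and $S^+$ as in Lemma~\ref{lem:cover}, and let $X=\max_k\bigl(b|S_k\setminus S^+|-\vartheta\lambda_k\bigr)_+$. By that lemma, $\E e^X\le1+K$, so $d\,\E X\le M$. Outside $\mathcal E$,
\[
|T_0|\le|S^+|+\sum_{k\in\mathcal I}|S_k\setminus S^+|\le|S^+|+\frac1b\Bigl(\vartheta\sum_{k\in\mathcal I}\lambda_k+dX\Bigr).
\]
Taking expectations and using \eqref{eq:entropy},
\begin{equation}\label{eq:sizeT}
\E|T_0|\le\frac{n(e^a-1)}a+\frac{\vartheta\Lambda+2M}b+C .
\end{equation}

\paragraph{Step 5: choice of parameters.}
Put $\Lambda_1=\max(\Lambda,M)$, $s=s_n(\Lambda_1)$ and $a=\log(s/n)$. Then $\Lambda_1=sa-s+n=n\int_0^aue^u\,du$. Therefore
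\[
\frac{n(e^a-1)+\Lambda_1}a=s,\qquad\Lambda_1\le sa,\qquad\Lambda_1\le sa^2/2 .
\]
Choose $\vartheta$ so that $\vartheta a=\sqrt{M/(2s)}$. The last inequality and $\Lambda_1\ge M$ give $\vartheta\le1/2$. Since $1/\log(1+y)\le1/y+1/2$ for $y>0$,
\[
\frac{\vartheta\Lambda_1+2M}b\le\frac{\Lambda_1}a+\frac{2\vartheta\Lambda_1}a+\frac{\vartheta\Lambda_1}2+\frac{4M}{\vartheta a}+M
\le\frac{\Lambda_1}a+\frac32\vartheta as+\frac{4M}{\vartheta a}+M .
\]
So \eqref{eq:sizeT} gives $\E|T_0|\le s+7\sqrt{Ms}+M+C$. By Lemma~\ref{lem:size},
\[
\sqrt{\E|T_0|}\le\sqrt{s_n(\Lambda)}+C\sqrt M .
\]

Finally we apply Lemma~\ref{lem:complete}. Its conditions follow from \eqref{eq:sigma} and $r\le w^2/(8\kappa n^2)$. The resulting enlargement satisfies
\[
\Cov(\nu(Z))\preceq\tfrac14I+4w\Gamma\preceq I,\qquad\E|T|\le(1+5/m)\,\E|T_0|+1 .
\]
As $\sqrt{s_n(\Lambda)}\le m$, we get $\sqrt{\E|T|}\le\sqrt{s_n(\Lambda)}+C\sqrt M$, which is the stated bound.

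\subsection{Proof of Theorem \ref{thm:high}}

Assume that $P(Z)=0$, and let $D=P/P_\mu\le\kappa$. Put
\[
m=8\kappa(n+q),\qquad w=\eta/m,\qquad\gamma=w^2/(3m^2),\qquad\varepsilon=\gamma^3/(2\kappa).
\]
Apply Lemma~\ref{lem:local} to $F=(D,DZ\T)\T$, and denote the resulting pair by $(T_0,\nu_0)$. Fix a vector $c$ and write $v=P((c\T Z)^2)$. Since $D\le\kappa$,
\[
\E(\nu_0(D)-1)^2\le\varepsilon\kappa,\qquad\E\,\nu_0(Dc\T Z)^2\le\varepsilon\kappa v .
\]

Let $\mathcal G$ be the event that $|\nu_0(D)-1|\le\gamma$ and $\nu_0\{\omega\not\subset T_0\}\le\gamma/\kappa$. Its probability $g$ is at least $1-\varepsilon\kappa/\gamma^2-\varepsilon\kappa/\gamma\ge1-\gamma$. We work conditionally on $\mathcal G$, and define
\[
\sigma(\omega)=g\,D(\omega)\,\nu_0(\omega)\,1\{\omega\subset T_0\}.
\]
Then $\E[\sigma\mid\mathcal G]\le P$, and $1-3\gamma\le\sigma(1)\le g(1+\gamma)$ on $\mathcal G$. Applying the Cauchy--Schwarz inequality to the subsets $\omega\not\subset T_0$, we have on $\mathcal G$
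\[
\sigma(c\T Z)^2\le2g^2\Bigl[\nu_0(Dc\T Z)^2+\gamma\,\nu_0\bigl(D(c\T Z)^2\bigr)\Bigr].
\]
Hence $\E[\sigma(c\T Z)^2\mid\mathcal G]\le(2\varepsilon\kappa+2\gamma)v\le3\gamma v$.

Since $3\gamma\le w^2/(8\kappa n^2)$, Lemma~\ref{lem:complete} applies. It gives an enlargement with
\[
\Cov(\nu(Z))\preceq(12\gamma+4w)\,\Cov(Z)\preceq\eta\,\Cov(Z),\qquad\E|T|\le(1+3/m)\,\E|T_0|+1 .
\]
Here $\E|T_0|$ is the unconditional expectation, which is bounded in Lemma~\ref{lem:local}. The theorem follows because $\log(1/\varepsilon)\le C\log(m/\eta)$ and $\sqrt n\le m$.

\subsection{Proof of Theorem \ref{thm:lower}}

Safety and the Loewner order are preserved by invertible linear maps. We may therefore assume that $\Gamma=I$ and $\Gamma_*=\mathrm{diag}(e^{-\Lambda_j})$, with $\sum_j\Lambda_j=\Lambda$.

Put $m=2(n+q+\Lambda)$, $\ell=\log(2em^{3/2})$ and $\Lambda'=\Lambda-q\ell$. The hypothesis ensures that $\Lambda'>0$. Choose numbers $0\le\lambda_j\le(\Lambda_j-\ell)_+$ with sum $\Lambda'$, and put
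\[
x=s_n(\Lambda')/n,\qquad n_j=n\lambda_j/\Lambda',\qquad t_j=\lfloor xn_j\rfloor .
\]
Then $n_jh(x)=\lambda_j$. By Lemma~\ref{lem:size}, $\sum_jt_j\le s_n(\Lambda')\le m$.

\paragraph{The example.}
For each $j$ with $n_j>0$, take a domain of $N_0$ units, each included independently with probability $n_j/N_0$. The expected sample size is $n$. If $t_j\ge1$, let $\beta_j$ be the probability that at least $t_j$ units of domain $j$ are sampled, and define
\[
\hat\theta_j=\beta_j^{-1/2}\,1\{\text{at least $t_j$ sampled units of domain $j$ have }y_i=1\}.
\]
If $t_j=0$, let $\hat\theta_j=0$. Let $y^\circ=(1,\dots,1)$. At $y^\circ$ the components are independent with variances at most $1$, which proves a).

Suppose that $t_j\ge1$. From $t!\le e\,t^{t+1/2}e^{-t}$ we get
\[
\Pr(\mathrm{Poisson}(u)=t)\ge\frac{e^{-uh(t/u)}}{e\sqrt t}.
\]
Use this with $t=t_j$ and $u=\min(n_j,t_j)$, for which $uh(t/u)\le\lambda_j$. By stochastic monotonicity of the Poisson laws,
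\[
\Pr(\mathrm{Poisson}(n_j)\ge t_j)\ge\frac{e^{-\lambda_j}}{e\sqrt m}\ge2me^{-\Lambda_j}.
\]
Choose $N_0$ so large that $\beta_j\ge me^{-\Lambda_j}$ for all such $j$.

\paragraph{The bound.}
Consider a safe strategy and an index $j$ with $t_j\ge1$. Linear losses show that $\E\tilde\theta_j=\sqrt{\beta_j}$ at $y^\circ$.

Let $\omega$ be a set containing fewer than $t_j$ units of domain $j$. Let $y^\omega$ be the response vector that equals $1$ on $\omega$ and $0$ elsewhere. At $y^\omega$ we have $\hat\theta_j\equiv0$. The loss $|\theta_j|$ then shows that $\tilde\theta_j=0$ almost surely at $y^\omega$.

Run the strategy at $y^\circ$ and at $y^\omega$ with the same randomisation. If the first run measures exactly $\omega$, the two runs see the same responses and coincide. There are finitely many sets $\omega$. Hence, at $y^\circ$, we have $\tilde\theta_j=0$ almost surely on the event $\mathcal A_j$ that fewer than $t_j$ units of domain $j$ are measured.

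It follows that $\beta_j\Pr(\mathcal A_j)\le\Var(\tilde\theta_j)\le e^{-\Lambda_j}$, so $\Pr(\mathcal A_j)\le1/m$. Consequently,
\[
\E|T|\ge(1-1/m)\sum_jt_j\ge s_n(\Lambda')-q-1 .
\]
By Lemma~\ref{lem:size}, $\sqrt{\E|T|}\ge\sqrt{s_n(\Lambda)}-\sqrt{q\ell}-\sqrt{q+1}$. This proves b).

\subsection{Proof of Proposition \ref{prop:basic}}

Draw $S$ from $\nu$. Then $S$ has law $P$ and $\tilde\theta=\E[\hat\theta(S)\mid T,\nu]$. Part a) is Jensen's inequality, and part c) is the law of total covariance.

For b), fix a vector $c$. Write $c\T\hat\theta=f_1+f_2$, where $f_1$ is the least squares projection onto the affine functions of $Z$ under $P$. Let $v_1$ and $v_2$ be the variances of $f_1$ and $f_2$. Then $v_1+v_2=\Var(c\T\hat\theta)$, and $v_2\le\Var(c\T(\hat\theta-BZ))$ for every $B$. We have $\Var(\nu(f_1))\le\eta v_1$ and $\Var(\nu(f_2))\le v_2$. Therefore
\[
\Var(c\T\tilde\theta)\le\bigl(\sqrt{\eta v_1}+\sqrt{v_2}\bigr)^2\le v_2+2\sqrt\eta\,(v_1+v_2).
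\]

\subsection{Proof of Proposition \ref{prop:phi}}

The set $\mathcal C=\{\Gamma':0\preceq\Gamma'\preceq\Gamma,\ \Phi(\Gamma')\le\varphi\}$ is compact and convex, and it contains a positive multiple of $\Gamma$. Let $\Gamma_*\succ0$ maximise the determinant over $\mathcal C$. The upper bound follows from Theorem~\ref{thm:det}, Proposition~\ref{prop:basic}a) and the monotonicity of $\Phi$.

For the lower bound we use the argument of \citet{Kiefer1960}. For $\Gamma'\in\mathcal C$, the derivative of $\log\det$ at $\Gamma_*$ in the direction $\Gamma'-\Gamma_*$ is non-positive. Thus $\tr(\Gamma_*^{-1}\Gamma')\le q$, and so $\Gamma'\preceq q\Gamma_*$.

Apply Theorem~\ref{thm:lower} to the pair $(\Gamma,q\Gamma_*)$, whose log-determinant ratio is $\Lambda_\Phi-q\log q$. In the resulting example, a safe strategy that reaches the level $\varphi$ has its covariance in $\mathcal C$, and hence below $q\Gamma_*$. So the bound of Theorem~\ref{thm:lower} applies to it. By Lemma~\ref{lem:size}, replacing $\Lambda_\Phi-q\log q$ by $\Lambda_\Phi$ changes $\sqrt{s_n}$ by at most $\sqrt{q\log q}$.

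\subsection{Proof of Proposition \ref{prop:anticipated}}

Put $\Delta=\hat\theta-Z$, so that $\E_{\mathrm M}\Delta(\omega)=0$ for every $\omega$. The design covariance between $Z$ and $\Delta$ is linear in $\Delta$, and so is that between $\nu(Z)$ and $\nu(\Delta)$. Both therefore have model expectation zero. This gives the first identity, and also
\[
\E_{\mathrm M}\Cov(\tilde\theta)=\Cov(\nu(Z))+\E_{\mathrm M}\Cov(\nu(\Delta)).
\]
By Jensen's inequality, $\Cov(\nu(\Delta))\preceq\Cov(\Delta)$ for every response vector, which completes the proof.

\end{document}
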